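# Colluding Agents in Distributed Stochastic Gradient Descent: Exact Truthfulness with Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed learning, agents train a model by exchanging parameters with their neighbors, and an agent can bias the result by amplifying its gradients or adding noise to them. Chen and Wang proposed payments between neighbors to bound the gain of one such agent by a constant $\epsilon>0$, with convergence rates slower than those of honest training. We show that the gain can be made zero, for single agents and for every coalition other than the whole network. The payments are budget-balanced and use only the parameters that two neighbors exchange. They work on every connected graph, even when most colluders have no honest neighbor. With $N$ agents and $T$ iterations, the error is $O(1/(NT))$ for strongly convex objectives and $O(1/\sqrt{NT})$ for convex and nonconvex ones. The exact guarantee requires second-order smoothness and bounded, nondegenerate gradients along the honest run. Without these conditions, a second mechanism attains the same rates with a vanishing gain for a single adaptive agent. Payments may grow with $T$ in general, but the payment per iteration vanishes for convex Lipschitz objectives with additive noise.

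## I. Introduction

Distributed stochastic gradient descent (SGD) lets a network of agents learn from their combined data without a server. Its standard analyses [15], [16] assume that every agent uses its gradient as prescribed. With heterogeneous data an agent has a reason not to, because scaling up its gradient pulls the shared model toward its own optimum.

Chen and Wang [1] formulated this problem for networks without a server and proposed payments between neighbors. Their two main theorems state that one deviating agent gains at most a constant $\epsilon>0$, and that for $v\in(1/2,2/3)$ the error is $O(T^{-v})$ for strongly convex objectives and $O(T^{-(1-v)})$ for convex ones. They regard the positive $\epsilon$ as a cost of decentralization.

This leaves open whether $\epsilon$ can be zero, whether the loss in rate is needed, and what happens when agents collude. Collusion is a particular problem for pairwise payments: colluding neighbors refund each other, and no outsider sees their gradients. We address all three questions with one mechanism.

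### A. Related literature

**Payments against gradient manipulation.** Dorner et al. [3] penalize competing clients who corrupt their updates. Chakarov et al. [2] study amplification and noise injection, and obtain approximate incentive compatibility by charging for squared gradient norms. Both use a server. Chen and Wang [1] remove the server by charging for second differences of the shared parameters. We take their model and this statistic as our starting point. Chen, Egerstedt and Wang [4] obtain approximate truthfulness in aggregative optimization through joint differential privacy.

**Mechanisms for distributed optimization.** Distributed implementations of Vickrey–Clarke–Groves (VCG) payments are developed in [5]–[8], and budget-balanced Nash implementation with stochastic learning in [9]. VCG payments are in general neither budget-balanced nor resistant to coalitions [10]. Safronov [11] obtains coalition-proof pairwise transfers for direct revelation with a known prior. We know of no earlier guarantee against coalitions in the gradient manipulation model, with or without a server.

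**Watermarking and dissipativity.** Two ideas in our proof come from control theory. Private random excitation can expose tampering [12], [13], and the energy entering a passive system bounds the energy it dissipates [14]. We use them to price manipulation.

**Table I. Comparison of guarantees.** All four approaches are budget-balanced. The entries for [1] are as stated there (see Example 1).

| Approach | No server | Gain | Deviators | Strongly convex | Convex | Nonconvex |
|---|---|---|---|---|---|---|
| [2] | no | $\epsilon>0$ | one agent | $1/(NT)$ | – | – |
| [1] | yes | $\epsilon>0$ | one agent | $T^{-v}$, $v<2/3$ | $T^{v-1}$, $v>1/2$ | – |
| Theorems 1, 2 | yes | $0$ | any proper coalition | $1/(NT)$ | $1/\sqrt{NT}$ | $1/\sqrt{NT}$ |
| Theorem 3 | yes | $T^{-2}$ | one adaptive agent | $1/(NT)$ | $1/\sqrt{NT}$ | $1/\sqrt{NT}$ |

### B. Contributions

- **Exact truthfulness against coalitions.** Our main result, Theorem 2, shows that every manipulation by a coalition of at most $N-1$ agents strictly lowers its total expected utility. The size $N-1$ is best possible. The theorem uses a regularity condition, Assumption 3, that is not made in [1].
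- **Optimal rates.** Under this mechanism, strategic agents attain the rates of honest centralized SGD, including the speedup in $N$ (Theorem 1).
- **Necessity of the design.** The algorithm uses random gradient steps and a few closing rounds of averaging. If either the randomness or the closing rounds are removed, no local payments can deter all proper coalitions (Lemma 1).
- **A guarantee without the extra regularity.** Under the assumptions of [1] on objectives and rewards, Theorem 3 gives the same rates and a vanishing gain against a larger class of single-agent deviations.

Section II sets up the problem, Section III gives the mechanisms, Section IV states the guarantees, and Section V concludes. All proofs are in the Appendix.

*Notations:* We write $[N]=\{1,\dots,N\}$. A symbol without an agent index, such as $\theta_t$, is the $N\times n$ array with rows $\theta_{i,t}$, and $\bar\theta_t$ is the average row. We use $|\cdot|$ for the Euclidean norm of vectors and arrays and for the operator norm of linear maps. For random quantities, $\|x\|=(\mathbb E|x|^2)^{1/2}$. Finally, $\Delta x_t=x_t-x_{t-1}$.

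## II. Problem Formulation and Preliminaries

### A. Distributed optimization and learning

A network of $N\ge2$ agents seeks to solve

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta).\tag{1}$$

At iteration $t$, agent $i$ draws a sample $\zeta_{i,t}$ and can evaluate the stochastic gradient $g_{i,t}(\theta)=g_i(\theta;\zeta_{i,t})$. Samples are independent across agents and iterations. The communication graph is undirected, with diameter $D$ and weight matrix $W=[w_{ij}]$.

**Assumption 1.** The matrix $W$ is symmetric and nonnegative, and its rows sum to one. We have $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors. Moreover, $\rho=|W-\mathbf 1\mathbf 1^\top/N|<1$.

A positive diagonal can always be obtained by replacing $W$ with $(I+W)/2$.

In our algorithm an agent takes its gradient step at iteration $t$ with probability

$$p_t=\min\{p,\ \eta(t+1),\ \eta(T+1-t)\},\qquad 0\le t\le T,\tag{2}$$

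where $p\in[1/2,1]$ and $\eta\in(0,1/2]$. Thus $p_t=p$ except during two ramps whose lengths do not grow with $T$.

> **Algorithm 1: Distributed SGD with ramped participation (agent $i$)**
>
> 1. Start from the common point $\theta_{i,-1}=\theta_{i,0}=\theta^{\rm in}$.
> 2. For $t=0,\dots,T$, draw an independent private coin $\chi_{i,t}\sim\mathrm{Bernoulli}(p_t)$ and let $\hat g_{i,t}=\chi_{i,t}g_{i,t}$. Choose $m_{i,t}$, where the truthful choice is $\hat g_{i,t}(\theta_{i,t})$. Send $\theta_{i,t+1}=\sum_jw_{ij}\theta_{j,t}-\lambda_tm_{i,t}$ to the neighbors.
> 3. For $t=T+1,\dots,T+D$ (the closing rounds), send $\theta_{i,t+1}=\sum_jw_{ij}\theta_{j,t}$.

The learned model is $\theta_{i,T+1}$, and the closing rounds serve only to settle payments. The *plain version* of Algorithm 1 has $\chi_{i,t}\equiv1$ and no closing rounds. It is the algorithm of [1], started from a common point.

### B. Motivating examples

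The first example shows why the start of the algorithm needs care.

**Example 1.** Take the plain version with $N=2$, $w_{ij}=1/2$, $\theta^{\rm in}=0$, $T=1$ and $0<\lambda_1\le\lambda_0\le1/2$. Let $f_1=(\theta-1)^2/2$ and $f_2=(\theta+1)^2/2$, with exact gradients. If agent 1 multiplies its gradient by $a$ at $t=1$, then $\theta_{1,1}=\lambda_0$ and $\theta_{1,2}=a\lambda_1(1-\lambda_0)$.

At $t=1$ the mechanism of [1] charges agent 1 the amount $C_1(\theta_{1,2}-2\lambda_0)^2$, less a term that does not depend on $a$. The choice $a=2\lambda_0/(\lambda_1(1-\lambda_0))$ lowers $f_1(\theta_{1,2})$ and saves at least $C_1\lambda_0^2$. It changes the gradient by more than $1$, however small $\lambda_0$ is.

In [1], $C_1$ is proportional to $1/\delta$ for a tolerance $\delta$, and the gain is stated to be $O(\delta)$. That statement therefore cannot hold without further conditions. We use no result of [1] below.

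The next lemma shows what colluders can hide. Call payments *local* if money moves only between neighbors and each transfer is a function of the parameters sent by those two neighbors.

**Lemma 1.** Consider the star with center 3, leaves 1, 2, 4, and edge weights $1/4$. Let $f_i(\theta)=(-1)^i\theta$ on $\mathbb R$, with exact gradients, and let agent $i$ have reward $\log(1+\exp(-f_i(\theta_{i,T+1})))$. Under any local payments, the coalition $\{1,2,3\}$ can gain an arbitrarily large amount by amplification or noise injection in each of these cases:

(a) the coins are removed, so that $\chi_{i,t}\equiv1$;

(b) the closing rounds are removed;

(c) the noises injected by different agents may be correlated;

(d) the amplification factors may depend on the members' current coins.

The coalition of all four agents can do so without any of these changes.

*Proof.* See Appendix A.

### C. Game-theoretic framework

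**Strategic behaviors and action space.** As in [1], [2], an agent may amplify its gradient estimate and add noise:

$$m_{i,t}=a_{i,t}\,\hat g_{i,t}(\theta_{i,t})+b_{i,t}\,\xi_{i,t},\qquad a_{i,t}\ge1,\quad b_{i,t}\in\mathbb R.\tag{3}$$

The vectors $\xi_{i,t}$ have mean zero and finite variance. They are independent of one another and of all samples and coins.

A *proper coalition* is a nonempty set $S\subsetneq[N]$. It chooses an action trajectory $\alpha_S=(a_{i,t},b_{i,t})_{i\in S,\,0\le t\le T}$. As in the equilibrium definition of [1], a strategy is such a trajectory or a lottery over trajectories. Our bounds hold for each trajectory, so they also cover lotteries correlated across the members.

**Rewards, payments and net utilities.** Agent $i$ has reward $\mathcal R_i(\theta)=R_i(f_i(\theta))$. At iteration $t$ it pays neighbor $j$ a signed amount $P^j_{i,t}=-P^i_{j,t}$, so the budget balances on every edge. With $P_{i,t}=\sum_jP^j_{i,t}$, its net utility is

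$$U_i=\mathcal R_i(\theta_{i,T+1})-\sum_tP_{i,t}.\tag{4}$$

**Definition 1 (incentive compatibility).** Let $\mathrm{Gain}(\alpha_S)$ be the increase in $\sum_{i\in S}\mathbb E[U_i]$ when $S$ switches from truthful play to $\alpha_S$ and all other agents stay truthful. A mechanism is *$\epsilon$-incentive compatible against $S$* if $\mathrm{Gain}(\alpha_S)\le\epsilon$ for all $\alpha_S$.

For singletons this is the notion used in [1]. Summing utilities allows the colluders to make arbitrary side payments.

## III. Payment Mechanism Design for Distributed Stochastic Gradient Descent

> **Mechanism 1: Weighted pairwise payments (neighbors $i,j$; $0\le t\le T+D$)**
>
> Both agents compute $z_{l,t}=\theta_{l,t+1}-2\theta_{l,t}+\theta_{l,t-1}$ for $l\in\{i,j\}$. Agent $i$ pays agent $j$
> $$P^j_{i,t}=C_t\,w_{ij}\big(|z_{i,t}|^2-|z_{j,t}|^2\big).\tag{5}$$

The coefficients are

$$C_t=\frac{c_t}{\lambda_t},\qquad c_t=c\,\exp\Big(A\sum_{s=t}^T\lambda_s\Big),\tag{6}$$

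with constants $c\ge1$ and $A\ge0$. For $t>T$ the sum is empty and $\lambda_t$ stands for $\lambda_T$.

The statistic $z_{i,t}$ is that of [1]. Weighting the transfer by $w_{ij}$ makes a coalition's payment equal to a flow of energy into the honest part of the network. Averaging can only dissipate this energy.

**Lemma 2.** Let $S$ be a proper coalition and let $C_t\ge0$ be nonincreasing. Suppose that $x_{j,0}=0$ and $x_{j,t+1}=\sum_lw_{jl}x_{l,t}$ for all $j\notin S$ and $t\ge0$. Then

$$\sum_{t=0}^{T+D}C_t\sum_{i\in S}\sum_lw_{il}\big(|x_{i,t}|^2-|x_{l,t}|^2\big)\ \ge\ \sum_{t=0}^{T+D}C_t\sum_{j\notin S}w_{jj}|\Delta x_{j,t+1}|^2.\tag{7}$$

*Proof.* See Appendix B.

An agent that amplifies its gradient also amplifies the fresh randomness in it. This randomness reaches an honest agent within $D$ rounds, and other colluders cannot cancel it without adding randomness of their own. The mean gradients change slowly, so second differences nearly remove them. The ramps in (2) keep this true at the start and the end of the run, which excludes the deviation of Example 1. Finally, the factor involving $A$ makes a present charge outweigh the effect of a deviation on later payments.

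For problems with less regularity we use a second rule.

> **Mechanism 2: Payments for the plain version (neighbors $i,j$; $0\le t\le T$)**
>
> Agent $i$ pays agent $j$ the amount $C_t(\Phi_{ij,t}-\Phi_{ji,t})$, where
> $$\Phi_{ij,t}=\frac{|\Delta\theta_{i,t+1}|^2}{\deg(i)}+2w_{ij}\langle\Delta\theta_{i,t+1},\,\theta_{i,t}-\theta_{j,t}\rangle.\tag{8}$$

A single neighbor generally cannot compute $m_{i,t}$. Nevertheless, the sum of $\Phi_{ij,t}$ over the neighbors $j$ equals $\lambda_t^2|m_{i,t}|^2$, up to a term that does not depend on $m_{i,t}$.

## IV. Convergence Rate and Incentive-Compatibility Analysis

The *truthful run* is the execution in which all agents are truthful.

**Assumption 2.** For every $i$:

(i) $\mathcal R_i$ is $L_R$-Lipschitz;

(ii) $g_i(\cdot;\zeta)$ is $H$-Lipschitz for every $\zeta$, and $g_i(\theta;\zeta_{i,t})$ has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$;

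(iii) on the truthful run, $\|g_{i,t}(\theta_{i,t})\|\le G$ for $t\le T$.

For the plain version with small stepsizes, (iii) is automatic in both cases treated in [1]. It holds with $G^2=L_f^2+\sigma^2$ for $L_f$-Lipschitz objectives, and by Lemma 6 in Appendix F for strongly convex ones.

**Assumption 3.** For every $i$:

(i) $\nabla\mathcal R_i$ and the Jacobian of each $g_i(\cdot;\zeta)$ are $M$-Lipschitz;

(ii) on the truthful run, $|g_{i,t}(\theta_{i,t})|\le G$ almost surely and $\|g_{i,t}(\theta_{i,t})\|\ge\sigma_0>0$ for $t\le T$.

The lower bound concerns the second moment, so exact gradients are allowed. For example, consider $\ell_2$-regularized logistic regression on bounded data with $R_i(f)=\exp(-f)$. Suppose that no parameter makes all sample gradients of an agent vanish. By Lemma 6, both assumptions then hold uniformly over $T$ and over all small stepsizes.

We use Mechanism 1 in two settings, where $\bar\lambda>0$ is a constant supplied by Theorem 2.

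**Setting I (general objectives).** Take $p\in[1/2,1)$, $\beta\ge0$ and $A>0$. The stepsizes satisfy

$$\lambda_0\le\bar\lambda,\qquad 0\le\frac1{\lambda_{t+1}}-\frac1{\lambda_t}\le\beta.\tag{9}$$

No convexity is required.

**Setting II (convex objectives with additive noise).** Each $f_i$ is convex and $|g_i|\le G$ everywhere. The noise $g_i(\theta;\zeta)-\nabla f_i(\theta)$ does not depend on $\theta$ and has second moment at least $\sigma_0^2$. Take $p=1$, $A=\beta=0$, and $\lambda_t=\kappa/\sqrt{T+1}$ with $0<\kappa\le\bar\lambda$.

### A. Convergence rate analysis

Following [1], we assume that strategic agents use only action trajectories with nonnegative gain. We allow the agents to be partitioned into proper coalitions, each choosing such a trajectory.

Let $\theta^*$ be a minimizer of $F$ in the convex cases, and let $F^*=\inf F$. Put $\hat\sigma^2=\sigma^2+(1-p)G^2$. If $\sigma>0$, choosing $1-p\le\sigma^2/G^2$ gives $\hat\sigma^2\le2\sigma^2$.

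**Theorem 1 (Convergence rate).** Let Assumptions 1–3 hold, and run Algorithm 1 with Mechanism 1 in either setting, with the constants of Theorem 2. For every $i$, the following bounds hold whenever the indicated stepsizes are allowed by the setting.

(i) If $F$ is $\mu$-strongly convex and $\lambda_t=4/(p\mu(t+t_0))$, then

$$\mathbb E|\theta_{i,T+1}-\theta^*|^2\le O\Big(\frac{\hat\sigma^2}{\mu^2NT}\Big)+\frac K{T^2}.\tag{10}$$

(ii) If each $f_i$ is convex and $\lambda_t=\kappa/\sqrt{T+1}$, then

$$\frac1{T+1}\sum_{t=0}^T\mathbb E[F(\theta_{i,t})-F^*]\le O\Big(\frac{|\theta^{\rm in}-\theta^*|^2}{\kappa\sqrt T}+\frac{\kappa\hat\sigma^2}{N\sqrt T}\Big)+\frac KT.\tag{11}$$

(iii) If $F^*>-\infty$ and $\lambda_t=\kappa/\sqrt{T+1}$, then

$$\frac1{T+1}\sum_{t=0}^T\mathbb E|\nabla F(\theta_{i,t})|^2\le O\Big(\frac{F(\theta^{\rm in})-F^*}{\kappa\sqrt T}+\frac{\kappa H\hat\sigma^2}{N\sqrt T}\Big)+\frac KT.\tag{12}$$

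Here $O(\cdot)$ hides absolute constants, and $K$ does not depend on $T$.

*Proof.* See Appendix C.

Setting I allows the stepsizes in (i) with $\beta=p\mu/4$ and a large constant $t_0$. It allows those in (ii) and (iii) for any fixed $\kappa$ once $T$ is large. Taking $\kappa\propto\sqrt N$ gives the leading order $1/\sqrt{NT}$.

The orders in (i) and (ii) are the minimax orders of stochastic convex optimization with $NT$ samples [17]. Such rates are known for honest networks [15], [16]. The new point is that they persist among colluding strategic agents.

### B. Incentive-compatibility analysis

**Theorem 2 (Exact incentive compatibility against coalitions).** Let Assumptions 1–3 hold. In each setting there are positive constants $\eta$, $\bar\lambda$, $c$ and, in Setting I, $A$, which depend only on $W,H,M,G,\sigma_0,L_R,p,\beta$ and have the following property. Under Algorithm 1 and Mechanism 1, for every $T\ge0$, every proper coalition $S$ and every action trajectory $\alpha_S$,

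$$\mathrm{Gain}(\alpha_S)\le-\sum_{t=0}^T\lambda_t\sum_{i\in S}\mathbb E\big|m_{i,t}-\hat g_{i,t}(\theta_{i,t})\big|^2,\tag{13}$$

where the right side is evaluated on the manipulated run. On the truthful run, $|P^j_{i,t}|\le Kc_t\lambda_t$ almost surely, with $K$ independent of $T$.

*Proof.* See Appendix D.

Thus $\epsilon=0$ at every horizon, and truthful play is a strict Nash equilibrium. It also survives joint deviations with side payments, as long as one agent stays outside the coalition. The mechanism does not need to know which agent that is, and no bound on $a_{i,t}$ or $b_{i,t}$ is assumed.

The instance of Lemma 1 satisfies Assumptions 1–3. Hence the theorem cannot be extended to $S=[N]$, to correlated injected noise, or to factors that depend on the current coins.

**Remark 1 (size of payments).** In Setting II each truthful payment is $O(T^{-1/2})$. In Setting I the bound contains the factor $\exp(A\sum_{s\ge t}\lambda_s)$. This is polynomial in $T$ for the stepsizes of Theorem 1(i), and $\exp(O(\sqrt T))$ for those of (ii) and (iii). These coefficients can be much larger than those proposed in [1], and we do not claim that their growth is optimal. The constants also depend on the graph and have not been optimized.

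The last theorem drops Assumption 3 and uses the plain algorithm. Call a strategy of agent $i$ *nonshrinking* if each $m_{i,t}$ is square-integrable and

$$\mathbb E\langle m_{i,t}-g_{i,t}(\theta_{i,t}),\,g_{i,t}(\theta_{i,t})\rangle\ge0\qquad(0\le t\le T).$$

Such a strategy may depend on the whole history and on the current sample. Every trajectory of actions (3) is nonshrinking.

**Theorem 3 (Vanishing gain without regularity).** Let Assumptions 1 and 2 hold, and use the plain version of Algorithm 1. For every $T$ and $\epsilon>0$, the coefficients of Mechanism 2 can be chosen from $W,H,G,L_R,T,\epsilon$ and the stepsizes so that every nonshrinking strategy of a single agent satisfies

$$\mathrm{Gain}\le\epsilon-\sum_{t=0}^{T+1}\mathbb E|\theta'_t-\theta_t|^2.\tag{14}$$

Here $\theta'$ and $\theta$ are the manipulated and truthful runs on the same samples. With $\epsilon=T^{-2}$ and $\lambda_0$ below a constant independent of $T$, the bounds (10)–(12) hold with $p=1$ under every such deviation with nonnegative gain.

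*Proof.* See Appendix E.

The coefficients constructed for Theorem 3 are doubly exponential in $T$, so it should be read as an existence result.

## V. Conclusion

Under Assumptions 1–3, budget-balanced payments between neighbors make amplification and independent noise injection strictly unprofitable for every proper coalition. They do so without a server and without loss in the order of convergence. Our results leave open how small the payments can be in Setting I, and whether Theorem 2 extends to factors that react to past observations. Like [1], they do not cover agents who shrink their gradients.

## Appendix

### A. Proof of Lemma 1

The net payment of $\{1,2,3\}$ is the transfer on the edge $\{3,4\}$. It is therefore unchanged by any deviation that leaves the parameters of agents 3 and 4 unchanged. All deviations below take place at $t=T$ only.

The vector $(1,-1,0,0)^\top$ is an eigenvector of $W$. Adding a multiple of it to $\theta_{T+1}$ never affects agents 3 and 4.

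In (a), agents 1 and 2 use the same factor $a$. This adds $\lambda_T(a-1)(1,-1,0,0)^\top$, and both of their rewards tend to infinity with $a$. In (d), they do the same on the event $\chi_{1,T}=\chi_{2,T}=1$, which has positive probability. In (c), they inject $b\xi$ and $-b\xi$ for a uniform random sign $\xi$. Rewards are nonnegative, and for one of the two signs they tend to infinity with $b$.

In (b), agent 1 alone amplifies. This changes only $\theta_{1,T+1}$, and the algorithm then stops. The same deviation works for the coalition of all agents, whose net payment is always zero. ∎

### B. Auxiliary lemmas

**Proof of Lemma 2.** By symmetry of $W$,

$$\sum_{i\in S}\sum_lw_{il}(|x_{i,t}|^2-|x_{l,t}|^2)=\sum_{j\notin S}\sum_lw_{jl}(|x_{l,t}|^2-|x_{j,t}|^2).$$

For $j\notin S$, the vector $x_{j,t+1}$ is the weighted mean of the $x_{l,t}$. Hence

$$\sum_lw_{jl}|x_{l,t}|^2=|x_{j,t+1}|^2+\sum_lw_{jl}|x_{l,t}-x_{j,t+1}|^2\ge|x_{j,t+1}|^2+w_{jj}|\Delta x_{j,t+1}|^2.$$

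Summation by parts gives $\sum_tC_t(|x_{j,t+1}|^2-|x_{j,t}|^2)\ge0$, because $x_{j,0}=0$ and $C_t$ is nonnegative and nonincreasing. This proves (7). ∎

**Conventions.** The rest of this subsection prepares the proof of Theorem 2. We may assume $H>0$. Let $\gamma=\sqrt{(1+\rho)/2}$, and impose

$$c\ge1,\quad A\ge\beta,\quad A\lambda_0\le1,\quad 1+\beta\lambda_0\le1/\gamma,\quad\lambda_0\le\eta.\tag{15}$$

The letters $K$ and $k$ denote large and small positive constants that may change from line to line. They depend only on the data listed in Theorem 2. In particular, they do not depend on $T$, $A$, $c$, the stepsizes or the deviation. They are also independent of $\eta$ until it is fixed in Lemma 4.

Since $1\le\lambda_t/\lambda_{t+1}\le1+\beta\lambda_t$, condition (15) gives

$$C_t/3\le C_{t+1}\le C_t,\qquad\lambda_{t-r}\le\gamma^{-r}\lambda_t.\tag{16}$$

Input sequences are zero outside $0\le t\le T$. Negative powers of $W$ are read as zero. Define

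$$J_r=W^r-W^{r-1},\qquad Z_r=J_r-J_{r-1},\qquad (J*y)_t=\sum_{r\ge0}J_ry_{t-r},$$

and define $Z*y$ in the same way, so that $Z*y=J*\Delta y$. Assumption 1 gives

$$|J_r|+|Z_r|\le K\gamma^{2r}.\tag{17}$$

A run $\theta_{t+1}=W\theta_t-y_t$ started from a common point satisfies $\Delta\theta_{t+1}=-(J*y)_t$ and $z_t=-(Z*y)_t$.

**The two runs.** Fix $S$ and $\alpha_S$. Let $\theta$ and $\theta'$ be the truthful and manipulated runs, driven by the same samples and coins. Let $\mathcal G$ be generated by all samples and coins. Let $\mathcal F_t$ be generated by the samples, coins and injected noises before iteration $t$.

For $0\le t\le T$ define

$$\begin{aligned}
u_t&=\lambda_t\hat g_t(\theta_t),& h_t&=\lambda_t\big(\hat g_t(\theta'_t)-\hat g_t(\theta_t)\big),\\
v^a_{i,t}&=\lambda_t(a_{i,t}-1)\hat g_{i,t}(\theta'_{i,t}),& v^b_{i,t}&=\lambda_tb_{i,t}\xi_{i,t},
\end{aligned}$$

with $v^a_{i,t}=v^b_{i,t}=0$ for $i\notin S$. Put $v=v^a+v^b$ and $e_t=\theta'_t-\theta_t$. Thus $v$ is the manipulation and $h$ is the response of the gradients to it. The manipulated run has input $u+v+h$, and

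$$e_{t+1}=We_t-h_t-v_t,\qquad e_0=0,\qquad |h_t|\le H\lambda_t|e_t|.\tag{18}$$

By independence, $\mathbb E[v^b_t\mid\mathcal G]=0$ and $\|v_t\|^2=\|v^a_t\|^2+\|v^b_t\|^2$. By (16), (17) and Assumption 3(ii), almost surely

$$|\Delta\theta_{t+1}|+|(Z*u)_t|\le K\lambda_t.\tag{19}$$

For every fixed $x\in\mathbb R^n$,

$$\mathbb E|\hat g_{i,t}(x)-p_t\nabla f_i(x)|^2\ge\nu\,\mathbb E|\hat g_{i,t}(x)|^2,\tag{20}$$

where $\nu=1-p$ in Setting I and $\nu=\sigma_0^2/G^2$ in Setting II. Indeed, the left side is $p_t\mathbb E|g_{i,t}(x)|^2-p_t^2|\nabla f_i(x)|^2$. This is at least $(1-p_t)\mathbb E|\hat g_{i,t}(x)|^2$, and also at least $p_t$ times the variance of $g_{i,t}(x)$.

**The gain as a quadratic form.** Let $\mathbf 1_S$ be the indicator vector of $S$ and let $X=\operatorname{diag}((I-W)\mathbf 1_S)$, so that $|X|\le1$. Define

$$B(y,y')=\sum_{t=0}^{T+D}C_t\,\mathbb E\langle X(Z*y)_t,(Z*y')_t\rangle,\qquad\|y\|_C^2=\sum_{t=0}^{T+D}C_t\|y_t\|^2.$$

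Cauchy–Schwarz, Young's convolution inequality and the monotonicity of $C_t$ give

$$|B(y,y')|\le\|Z*y\|_C\|Z*y'\|_C,\qquad\|J*y\|_C+\|Z*y\|_C\le K\|y\|_C.\tag{21}$$

By (5), the coalition's expected total payment under input $y$ is $B(y,y)$. Write $\mathrm{Rew}$ for the increase in its expected reward. Then

$$\mathrm{Gain}=\mathrm{Rew}-B(v,v)-2B(u,v)-2B(u,h)-2B(v,h)-B(h,h).\tag{22}$$

We measure the deviation by

$$Q=\|v\|_C^2,\qquad\Lambda=\sum_{t=0}^Tc_t\|v^a_t\|.$$

Lemmas 3 and 4 bound $B(v,v)$ and $B(u,v)$ from below. Lemma 5 controls the remaining terms.

**Lemma 3.** Let $y$ be a square-integrable input whose rows outside $S$ vanish, with $y_t$ measurable with respect to $\mathcal F_{t+1}$. Suppose that the innovations $\tilde y_{i,t}=y_{i,t}-\mathbb E[y_{i,t}\mid\mathcal F_t]$ are orthogonal across agents and satisfy $\|\tilde y_{i,t}\|^2\ge\nu\|y_{i,t}\|^2$. Then $B(y,y)\ge k\|y\|_C^2$. In particular, $B(v,v)\ge kQ$.

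*Proof.* Fix an agent $o\notin S$, and let $\ell(i)$ be the graph distance from $o$ to $i$. The sequence $x=Z*y$ satisfies $x_t=Wx_{t-1}+\Delta^2y_t$. Lemma 2 therefore gives

$$B(y,y)\ge w_{oo}\sum_{t=0}^{T+D}C_t\|\Delta x_{o,t+1}\|^2.\tag{23}$$

The coefficient of $y_{j,t-r}$ in $\Delta x_{o,t}$ is

$$(W^r-3W^{r-1}+3W^{r-2}-W^{r-3})_{oj}.$$

Its absolute value is at most 4. It vanishes for $r<\ell(j)$, and equals $(W^r)_{oj}>0$ for $r=\ell(j)$.

Fix $i\in S$ and $t\le T$, and put $\ell=\ell(i)\in[1,D]$. Take the $L^2$ inner product of $\Delta x_{o,t+\ell}$ with $\tilde y_{i,t}$. Inputs before time $t$ contribute zero. Inputs at time $t$ contribute $(W^\ell)_{oi}\|\tilde y_{i,t}\|^2$. Later inputs appear only for agents $j$ with $\ell(j)<\ell$. By Cauchy–Schwarz,

$$\sqrt\nu\,(W^\ell)_{oi}\|y_{i,t}\|\le\|\Delta x_{o,t+\ell}\|+4\sum_{s=t+1}^{t+\ell}\ \sum_{j:\,\ell(j)<\ell}\|y_{j,s}\|.$$

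Let $Q_\ell=\sum_{j:\ell(j)\le\ell}\sum_tC_t\|y_{j,t}\|^2$. Square the last display, multiply by $C_t$, and sum over $t$ and over the members at distance $\ell$. By (16), $C_t\le3^DC_s$ for $t\le s\le t+D$. Together with (23), this yields

$$Q_\ell\le K\big(B(y,y)+Q_{\ell-1}\big).$$

Since $Q_0=0$, induction gives $\|y\|_C^2=Q_D\le KB(y,y)$.

Finally, the rows of $v_t$ are conditionally independent given $\mathcal F_t$. They satisfy the innovation bound by (20) and the independence of $\xi_{i,t}$. ∎

For the next lemma, exchange the order of summation to write

$$B(u,y)=\sum_{t=0}^T\mathbb E\langle Y_t,y_t\rangle,\qquad Y_t=\sum_{s=t}^{T+D}C_sZ_{s-t}X(Z*u)_s.\tag{24}$$

The array $Y_t$ is $\mathcal G$-measurable, and $|Y_t|\le Kc_t$ by (17) and (19).

Let $\omega_{i,t}=\hat g_{i,t}(\theta_{i,t})-p_t\nabla f_i(\theta_{i,t})$. These are bounded martingale differences, orthogonal across agents and times. By Assumption 3(ii) and (20),

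$$\mathbb E|\omega_{i,t}|\le2p_tG,\qquad\|\omega_{i,t}\|^2\ge\nu p_t\sigma_0^2.\tag{25}$$

**Lemma 4.** The constant $\eta$ can be fixed so that the following holds. Let $i\in S$ and $0\le t\le T$. For $0\le q\le t$, let $\varphi_q$ be $\mathcal F_q$-measurable with $|\varphi_q|\le G$. Then

$$\mathbb E\langle Y_{i,t},\omega_{i,t}+p_t\varphi_t\rangle\ge c_tp_t\Big(k-K\sum_{q<t}\gamma^{t-q}\,\mathbb E|\varphi_t-\varphi_q|\Big).\tag{26}$$

If $\lambda_0$ is below a sufficiently small constant, then also

$$\mathbb E\langle Y_t,v_t\rangle\ge c_t\big(k\|v^a_t\|-K\|v_t\|\,\|e_t\|\big).\tag{27}$$

*Proof.* Write $u_t=u^\circ_t+\lambda_t\omega_t$, where $u^\circ_{i,t}=\lambda_tp_t\nabla f_i(\theta_{i,t})$. With $p_{-1}=p_{T+1}=0$, formula (2) gives $|\Delta p_t|\le\eta$, including at both ends. We also have $|\Delta\lambda_t|\le\beta\lambda_0\lambda_t$ for $t\ge1$. Using (19) and $\lambda_0\le\eta$, we obtain $|\Delta u^\circ_t|\le K\eta\lambda_t$ for all $t\ge0$. Hence

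$$|(Z*u^\circ)_t|=|(J*\Delta u^\circ)_t|\le K\eta\lambda_t.$$

It follows that

$$Y_t=Y^\circ_t+\sum_{q=0}^T\Gamma_{t,q}\,\omega_q,\qquad\Gamma_{t,q}=\lambda_q\sum_{s=\max(t,q)}^{T+D}C_sZ_{s-t}XZ_{s-q},$$

where $|Y^\circ_t|\le K\eta c_t$. The matrices $\Gamma_{t,q}$ are deterministic. By (16) and (17), $|\Gamma_{t,q}|\le Kc_t\gamma^{t-q}$ for $q\le t$.

The left side of (26) has three parts.

1. The part involving $Y^\circ_t$ is at least $-K\eta c_tp_t$, by (25).
2. Pairing the noise sum with $\omega_{i,t}$ gives $(\Gamma_{t,t})_{ii}\|\omega_{i,t}\|^2$. This equals $\lambda_tB(y,y)$ for the input $y$ whose only nonzero entry is $y_{i,t}=\omega_{i,t}$. By Lemma 3 and (25), it is at least $kc_tp_t$.
3. In the pairing of the noise sum with $p_t\varphi_t$, the terms with $q\ge t$ vanish. For $q<t$ we may replace $\varphi_t$ by $\varphi_t-\varphi_q$, because $\mathbb E[\omega_q\mid\mathcal F_q]=0$. This produces the sum in (26).

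No constant so far depends on $\eta$. Fix $\eta$ so small that the loss in the first part is at most half of the bound in the second. This proves (26).

Now take $\varphi_q=\nabla f_i(\theta_{i,q})$. By (19), $|\varphi_t-\varphi_q|\le K(t-q)\lambda_0$. Since $p_t\ge\eta$, for small $\lambda_0$ there are constants $k_1,K_1>0$ with

$$\mathbb E\langle Y_{i,t},\hat g_{i,t}(\theta_{i,t})\rangle\ge k_1c_t,\qquad|Y_{i,t}|\le K_1c_t.$$

Put $g'=\hat g_{i,t}(\theta'_{i,t})$ and $e_*=\min\{1,k_1/(2K_1H)\}$. If $\|e_t\|\le e_*$, then $\mathbb E\langle Y_{i,t},g'\rangle\ge k_1c_t/2$ and $\|g'\|\le G+H$. If $\|e_t\|>e_*$, we use $\mathbb E\langle Y_{i,t},g'\rangle\ge-K_1c_t\|g'\|$. In both cases,

$$\mathbb E\langle Y_{i,t},g'\rangle\ge c_t\|g'\|\,(k-K\|e_t\|),$$

with $k=k_1/(2G+2H)$ and $K=(k+K_1)/e_*$. Multiply by $\lambda_t(a_{i,t}-1)\ge0$ and sum over $i\in S$. Since $\mathbb E\langle Y_t,v^b_t\rangle=0$, this gives (27). ∎

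**Lemma 5.** Let $\lambda_0$ be small enough for Lemma 4. In Setting I, let $A\ge\max\{1,8H\}$ and put $\tau=1/A$. In Setting II, let $\kappa\le1$ be below a sufficiently small constant and put $\tau=\kappa$. Then

$$\|Z*h\|_C\le K\tau\sqrt Q,\tag{28}$$
$$|B(u,h)|\le K\tau(\Lambda+Q),\tag{29}$$
$$B(u,v)\ge k\Lambda-K\tau Q,\tag{30}$$
$$\mathrm{Rew}\le K(\Lambda+Q)/c.\tag{31}$$

*Proof in Setting I.* By (18), $\|e_{t+1}\|\le\exp(A\lambda_t/8)\|e_t\|+\|v_t\|$. Square this using $(x+y)^2\le(1+r)(x^2+y^2/r)$ with $r=A\lambda_t/2$. Then multiply by $c_{t+1}=c_t\exp(-A\lambda_t)$. Since $\exp(-A\lambda_t/4)\le1-A\lambda_t/8$, we get

$$c_{t+1}\|e_{t+1}\|^2\le\Big(1-\frac{A\lambda_t}8\Big)c_t\|e_t\|^2+\frac2AC_t\|v_t\|^2.$$

Summing over $t$ and using $c_{T+1}=c$ gives

$$c\|e_{T+1}\|^2+\frac A8\sum_{t=0}^Tc_t\lambda_t\|e_t\|^2\le\frac{2Q}A.\tag{32}$$

Hence $\|h\|_C^2\le16H^2Q/A^2$, and (28) follows from (21). Cauchy–Schwarz and (32) give $\sum_tc_t\|v_t\|\|e_t\|\le4Q/A$. Summing (27) therefore proves (30).

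For the other two bounds we must show that injected noise has no first-order effect. Let $\mathsf H_t$ be the Jacobian of $\hat g_t$ at $\theta_t$. It is $\mathcal G$-measurable and satisfies $|\mathsf H_t|\le H$. By Assumption 3(i),

$$h_t=\lambda_t(\mathsf H_te_t+\varrho_t),\qquad|\varrho_t|\le M|e_t|^2.$$

Put $d_t=\mathbb E\big|\mathbb E[e_t\mid\mathcal G]\big|$. Conditioning on $\mathcal G$ removes $v^b_t$ from (18), so

$$\mathbb E\big|\mathbb E[h_t\mid\mathcal G]\big|\le\lambda_t(Hd_t+M\|e_t\|^2),\qquad d_{t+1}\le(1+H\lambda_t)d_t+M\lambda_t\|e_t\|^2+\|v^a_t\|.$$

Multiply the second inequality by $c_{t+1}$ and sum, using $c_{t+1}(1+H\lambda_t)\le c_t(1-A\lambda_t/8)$ and (32). This gives

$$c\,d_{T+1}+\frac A8\sum_{t=0}^Tc_t\lambda_td_t\le\Lambda+\frac{16MQ}{A^2}.\tag{33}$$

Because $Y_t$ and $\theta_{T+1}$ are $\mathcal G$-measurable, (24) and Taylor's formula for the rewards give

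$$|B(u,h)|\le K\sum_{t=0}^Tc_t\lambda_t(d_t+\|e_t\|^2),\qquad\mathrm{Rew}\le K(d_{T+1}+\|e_{T+1}\|^2).$$

Now (29) and (31) follow from (32) and (33).

*Proof in Setting II.* Write $\lambda$ for the constant stepsize and $T_1=T+1$. Then $c_t=c$, $\lambda\le\kappa$ and $\lambda^2T_1=\kappa^2$. Put

$$V_1=\sum_t\|v^a_t\|=\frac\Lambda c,\qquad V_2^2=\sum_t\|v_t\|^2=\frac{\lambda Q}c,\qquad V_3=M\lambda T_1V_2^2=\frac{M\kappa^2Q}c.$$

Note that $V_1\le\sqrt{T_1}V_2$.

Take $\kappa H\le1-\rho$. The Jacobian of the map $x\mapsto Wx-\lambda\hat g_t(x)$ is then symmetric with spectrum in $[-1,1]$, so the map is nonexpansive.

Let $\theta''$ be the run in which the coalition injects the same noise but does not amplify. Put $e^a=\theta'-\theta''$ and $e^b=\theta''-\theta$, and split $h=h^a+h^b$ correspondingly. Nonexpansiveness gives

$$\|e_t\|\le\sqrt{T_1}V_2,\qquad\|e^a_t\|\le V_1,\qquad\|e^b_t\|\le V_2.\tag{34}$$

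The last bound uses $\|e^b_{t+1}\|^2\le\|e^b_t\|^2+\|v^b_t\|^2$, which holds because $v^b_t$ is centered and independent of the other term in the recursion.

Call $t$ *regular* if $p_{t-1}=p_t=1$. At most $K$ times in $[0,T+1]$ are not regular. At a regular time the additive noise cancels in $h_t$ and $h_{t-1}$. The Lipschitz bounds on gradients and Hessians then give

$$|\Delta h_t|\le\lambda\big(H|\Delta e_t|+M|e_{t-1}|\,|\Delta\theta_t|\big).\tag{35}$$

The same holds with $(h^a,e^a,\theta'')$ in place of $(h,e,\theta)$.

*Bound (28).* We have $\Delta e_{t+1}=-(J*(h+v))_t$. By (18) and (34),

$$\Big(\sum_t\|\Delta e_t\|^2\Big)^{1/2}\le K(1+\lambda T_1)V_2.$$

At regular times use (35) and (19). At the other times use $\|\Delta h_t\|\le2H\lambda\sqrt{T_1}V_2$. Together these give $(\sum_t\|\Delta h_t\|^2)^{1/2}\le K\kappa V_2$. Since $Z*h=J*\Delta h$, this proves (28).

*Bound (29).* By (17) and (19), every input $y$ satisfies

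$$|B(u,y)|\le Kc\,\min\Big\{\sum_t\mathbb E|y_t|,\ \sum_t\mathbb E|\Delta y_t|\Big\}.\tag{36}$$

We first treat $h^a$. The convolution formula, (34) and the global bound on $g_i$ give

$$\sum_t\|\Delta e^a_t\|\le K(1+\lambda T_1)V_1,\qquad\sum_t\|\Delta\theta''_t\|\le K(\lambda T_1+\sqrt{T_1}V_2).$$

Use (35) and Cauchy–Schwarz at regular times, and $\|\Delta h^a_t\|\le2H\lambda V_1$ at the others. This gives $\sum_t\mathbb E|\Delta h^a_t|\le K\kappa(V_1+V_1V_2)$. Since $cV_1V_2\le\kappa Q$, (36) yields $|B(u,h^a)|\le K\kappa(\Lambda+Q)$.

Next write $h^b_t=\lambda(\mathsf H_te^b_t+\varrho_t)$, where now $\mathbb E|\varrho_t|\le MV_2^2$. The first bound in (36) gives $|B(u,\lambda\varrho)|\le KcV_3$. The conditional mean $\tilde e_t=\mathbb E[e^b_t\mid\mathcal G]$ satisfies

$$\tilde e_{t+1}=(W-\lambda\mathsf H_t)\tilde e_t-\lambda\,\mathbb E[\varrho_t\mid\mathcal G].$$

Nonexpansiveness gives $\mathbb E|\tilde e_t|\le V_3$. The convolution formula then gives $\sum_t\mathbb E|\Delta\tilde e_t|\le K(1+\lambda T_1)V_3$. At regular times $|\Delta\mathsf H_t|\le K\lambda$ by (19). Bounding the other times directly, we obtain

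$$\sum_t\mathbb E|\Delta(\lambda\mathsf H\tilde e)_t|\le K(\lambda+\lambda^2T_1)V_3\le KV_3.$$

By (24), $B(u,\lambda\mathsf He^b)=B(u,\lambda\mathsf H\tilde e)$. The second bound in (36) now gives $|B(u,h^b)|\le KcV_3\le K\kappa Q$. This proves (29).

*Bound (30).* At each of the at most $K$ times with $p_t<1$, apply (27). By (34), its error term is at most $Kc\sqrt{T_1}V_2^2=K\kappa Q$.

If $p_t=1$, then $\hat g_{i,t}(\theta'_{i,t})=\omega_{i,t}+\varphi_t$ with $\varphi_q=\nabla f_i(\theta'_{i,q})$. We have $\|\Delta\theta'_{s+1}\|\le K\lambda+K\sum_{r\ge0}\gamma^r\|v_{s-r}\|$. Hence

$$\sum_{q<t}\gamma^{t-q}\,\mathbb E|\varphi_t-\varphi_q|\le K\sum_{s\le t}\gamma^{t-s}\|\Delta\theta'_s\|\le K\lambda+\psi_t,$$

for numbers $\psi_t\ge0$ with $\sum_t\psi_t^2\le KV_2^2$, by Young's convolution inequality. For small $\kappa$, (26) gives

$$\mathbb E\langle Y_{i,t},v_{i,t}\rangle\ge c\lambda(a_{i,t}-1)(k-K\psi_t).$$

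At these times $\sigma_0\lambda(a_{i,t}-1)\le\|v^a_{i,t}\|\le G\lambda(a_{i,t}-1)$. Summing over all members and times gives $B(u,v)\ge k\Lambda-KcV_2^2-K\kappa Q$. This is (30), since $cV_2^2=\lambda Q$.

*Bound (31).* Use Lipschitz continuity of the rewards between $\theta'$ and $\theta''$, and Taylor's formula between $\theta''$ and $\theta$. This gives

$$\mathrm{Rew}\le K(V_1+V_3+V_2^2)\le K(\Lambda+Q)/c.\qquad∎$$

### C. Proof of Theorem 1

By Theorem 2, whose proof does not use the present theorem, every trajectory with nonnegative gain is truthful. It remains to analyze the truthful run, which we do by the standard argument [15], [16].

The argument uses only Assumptions 1 and 2, $\lambda_0\le1/(4H)$ and $1+\beta\lambda_0\le1/\gamma$. It also applies to the plain version. Here $K$ may depend on anything except $T$, so we may assume that $T$ exceeds the total length of the ramps.

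Let $\Xi_t=N^{-1}\sum_i|\theta_{i,t}-\bar\theta_t|^2$. Since $|W^r-\mathbf 1\mathbf 1^\top/N|\le\gamma^{2r}$ and $\|u_t\|\le\sqrt NG\lambda_t$, we have $\mathbb E\,\Xi_t\le K\lambda_t^2$. Each ramp has at most $K$ iterations, so it moves $\bar\theta$ by at most $K$ times the current stepsize in $L^2$.

Between the ramps, put $\hat\lambda_t=p\lambda_t$. Then

$$\bar\theta_{t+1}=\bar\theta_t-\hat\lambda_t\big(\nabla F(\bar\theta_t)+\delta_t\big)-\lambda_t\bar\omega_t,$$

where $|\delta_t|^2\le H^2\Xi_t$, $\mathbb E[\bar\omega_t\mid\mathcal F_t]=0$ and $\|\bar\omega_t\|^2\le\hat\sigma^2/N$. We use two consequences of smoothness:

$$|\nabla F(x)|^2\le2H(F(x)-F^*),\qquad F(x+y)-F^*\le2(F(x)-F^*)+H|y|^2.\tag{37}$$

In the convex cases let $E_t=\mathbb E|\bar\theta_t-\theta^*|^2$.

(i) A gradient step contracts the distance to $\theta^*$ by the factor $1-\hat\lambda_t\mu$. Hence

$$E_{t+1}\le(1-\hat\lambda_t\mu)E_t+\frac{\hat\lambda_t}\mu\|\delta_t\|^2+\frac{\lambda_t^2\hat\sigma^2}N.$$

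Put $s=t+t_0$, so that $\hat\lambda_t\mu=4/s$. Since $s^2(s-4)\le(s-1)^3$,

$$s^3E_{t+1}\le(s-1)^3E_t+K+\frac{64s\hat\sigma^2}{\mu^2N}.$$

Telescope between the ramps. The last ramp and the disagreement add at most $K/T$ in $L^2$ norm. This proves (10).

(ii) Convexity and smoothness of the $f_i$ give

$$\begin{aligned}
\langle\nabla F(\bar\theta_t)+\delta_t,\bar\theta_t-\theta^*\rangle&\ge F(\bar\theta_t)-F^*-H\Xi_t/2,\\
|\nabla F(\bar\theta_t)+\delta_t|^2&\le4H(F(\bar\theta_t)-F^*)+2H^2\Xi_t.
\end{aligned}$$

With $\lambda=\kappa/\sqrt{T+1}\le1/(4H)$, it follows that

$$p\lambda\,\mathbb E[F(\bar\theta_t)-F^*]\le E_t-E_{t+1}+K\lambda^3+\lambda^2\hat\sigma^2/N.$$

At the end of the first ramp, $E_t\le2|\theta^{\rm in}-\theta^*|^2+K\lambda^2$. Sum between the ramps and divide by $p\lambda(T+1)$. The same recursion gives $E_t\le K$ throughout, so the ramps contribute at most $K/T$ to the average. Passing from $\bar\theta_t$ to $\theta_{i,t}$ by (37) proves (11).

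(iii) Smoothness gives

$$\frac{p\lambda}2\,\mathbb E|\nabla F(\bar\theta_t)|^2\le\mathbb E[F(\bar\theta_t)-F(\bar\theta_{t+1})]+K\lambda^3+\frac{H\lambda^2\hat\sigma^2}{2N}.$$

By (37), the expected gap after the first ramp is at most $2(F(\theta^{\rm in})-F^*)+K\lambda^2$. It stays below $K$ throughout, so the ramps again contribute at most $K/T$. Sum as in (ii) and use $|\nabla F(\theta_{i,t})|^2\le2|\nabla F(\bar\theta_t)|^2+2H^2N\Xi_t$. This proves (12). ∎

### D. Proof of Theorem 2

Fix $\eta$ by Lemma 4. By (21) and (28), $2|B(v,h)|+|B(h,h)|\le K\tau Q$. Substituting this, Lemma 3 and (29)–(31) into (22) gives

$$\mathrm{Gain}\le-\Big(k-K\tau-\frac Kc\Big)(\Lambda+Q).\tag{38}$$

The constants $k$ and $K$ do not depend on $A$, $c$, $T$ or the stepsizes.

Choose $c\ge\max\{1,4K/k,2/k\}$. In Setting I, choose $A\ge\max\{1,\beta,8H,4K/k\}$. Then choose $\bar\lambda\le1/(4H)$ small enough for (15) and Lemmas 4 and 5. In Setting II also require $\bar\lambda\le k/(4K)$. Now (38) gives

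$$\mathrm{Gain}\le-\frac k2Q\le-\frac Qc\le-\sum_{t=0}^T\frac{\|v_t\|^2}{\lambda_t}.$$

This is (13), because $v_{i,t}=\lambda_t(m_{i,t}-\hat g_{i,t}(\theta'_{i,t}))$. The bound on truthful payments follows from (5) and (19). ∎

### E. Proof of Theorem 3

Here $K_T$ denotes constants depending only on $W,H,G,L_R,T$ and the stepsizes. Let agent $i$ deviate, and put

$$g'_t=g_{i,t}(\theta'_{i,t}),\qquad y_t=\lambda_t\|m_{i,t}-g'_t\|,\qquad e_t=\theta'_t-\theta_t.$$

Since $\|e_{t+1}\|\le(1+H\lambda_t)\|e_t\|+y_t$, we have $\|e_t\|\le K_T\sum_{s<t}y_s$.

Let $x=\sum_jw_{ij}(\theta'_{i,t}-\theta'_{j,t})$. Then $\Delta\theta'_{i,t+1}=-x-\lambda_tm_{i,t}$, so (8) gives $\sum_j\Phi_{ij,t}=\lambda_t^2|m_{i,t}|^2-|x|^2$, where the sum is over the neighbors of $i$. The terms $\Phi_{ji,t}$ do not involve $m_{i,t}$. Therefore

$$P_{i,t}=C_t\big[\lambda_t^2(|m_{i,t}|^2-|g'_t|^2)+\Psi_t(\theta'_t)\big],$$

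where $C_t\Psi_t(\theta)$ is the payment of agent $i$ for a truthful step from state $\theta$.

The function $\Psi_t(\theta)$ is a fixed quadratic form in the vectors $\theta_j-\theta_l$ and $\lambda_tg_{j,t}(\theta_j)$. These vectors are Lipschitz in $\theta$, and their $L^2$ norms on the truthful run are at most $K_T$. Hence

$$\mathbb E|\Psi_t(\theta'_t)-\Psi_t(\theta_t)|\le K_T(\|e_t\|+\|e_t\|^2).$$

Because the strategy is nonshrinking, $\lambda_t^2\,\mathbb E(|m_{i,t}|^2-|g'_t|^2)\ge y_t^2$. The expected reward increases by at most $L_R\|e_{T+1}\|$. Combining these bounds gives

$$\mathrm{Gain}+\sum_{t=0}^{T+1}\|e_t\|^2\le\sum_{s=0}^T\big[L_s(y_s+y_s^2)-C_sy_s^2\big],\qquad L_s=K_T\Big(1+\sum_{t=s+1}^TC_t\Big).$$

Define the coefficients backward from $s=T$ by

$$C_s=L_s+\frac{(T+1)L_s^2}{4\epsilon}.$$

Each summand is then at most $\epsilon/(T+1)$, which proves (14).

If $\epsilon=T^{-2}$ and the gain is nonnegative, then $\sum_t\|e_t\|^2\le T^{-2}$. Appendix C gives (10)–(12) for the truthful run. They transfer to the manipulated run by the triangle inequality, by (37), and by Lipschitz continuity of $\nabla F$, respectively. ∎

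### F. Additional results

**Lemma 6.** Let Assumptions 1 and 2(ii) hold, let every $f_i$ be $\mu$-strongly convex, and let $\lambda_t\le\min_iw_{ii}/H$. Then the truthful run of the plain version satisfies $\|g_{i,t}(\theta_{i,t})\|\le G$, with $G$ independent of $T$ and of the stepsizes. If $|g_i(\theta;\zeta)-\nabla f_i(\theta)|\le\sigma$ for all $\theta$ and $\zeta$, then the bound holds almost surely in both versions.

*Proof.* Put $r=\lambda_t\chi_{i,t}/w_{ii}\le1/H$. Then

$$\theta_{i,t+1}-\theta^*=\sum_{j\ne i}w_{ij}(\theta_{j,t}-\theta^*)+w_{ii}\big(\theta_{i,t}-\theta^*-r\,g_{i,t}(\theta_{i,t})\big).$$

The norm of the last bracket is at most

$$(1-r\mu)|\theta_{i,t}-\theta^*|+r|\nabla f_i(\theta^*)|+r|g_{i,t}(\theta_{i,t})-\nabla f_i(\theta_{i,t})|.$$

Let $G_0=\max_i|\nabla f_i(\theta^*)|+\sigma$ and $R_0=\max\{|\theta^{\rm in}-\theta^*|,G_0/\mu\}$. In the plain version $r$ is deterministic, and induction gives $\|\theta_{i,t}-\theta^*\|\le R_0$. With bounded noise, the same induction gives $|\theta_{i,t}-\theta^*|\le R_0$ almost surely. In either case we may take $G=HR_0+G_0$. ∎
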